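# The Price of Pathwise Detection Constraints in Attacks Against Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker steers a linear Gaussian cyber-physical system toward a target while bounding the bias that the attack induces in a χ² detector. The bound can be imposed pathwise, that is, with probability one, or only in mean square. This paper asks how much the pathwise requirement costs the attacker. We measure the value of a bias bound by the reduction in quadratic cost that it allows relative to the best zero-bias attack. For $n$ states and horizon $N$, let

$$\rho=\sqrt{2n\left(1-(N+1)^{-1/n}\right)}.$$

We construct an attack that meets the pathwise bound, needs no online optimization, and obtains at least a fraction $1/(1.05(\rho+6))$ of the mean-square value. Since $\rho\le\sqrt{2n}$, this fraction stays bounded away from zero as the horizon grows. Over all systems, bias bounds, and time-varying weights, the worst ratio of the two values is $(1+o(1))\rho$ as $n,N\to\infty$. We also give four-state examples in which a replanning attack, previously stated to be optimal, obtains only an $O(1/N)$ fraction of the pathwise value.

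## I. Introduction

A cyber-physical system (CPS) that relies on networked sensors and actuators can be driven away from its operating point by anyone who corrupts their signals. A standard defense tests the innovation of a Kalman filter with a χ² detector. To assess this defense, one must decide which attacks count as stealthy and then find out what they can achieve.

Prior work uses two kinds of definition. References [1]–[3] bound the bias that the attack adds to the innovation at every time step. References [4] and [5] use averaged quantities, namely a Kullback–Leibler divergence and an expected log-likelihood. The latter equals an expected bias energy. Averaged quadratic constraints are convenient because they lead to semidefinite programs and linear feedback [6], [7]. However, a linear feedback produces a Gaussian bias, which violates every pathwise bound unless its variance is zero.

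Chen, Kar, and Moura [1] study an attacker who has a target state and a pathwise bias bound $\delta$. They solve the case $\delta=0$ by linear feedback. For $\delta>0$, they recompute an open-loop plan at each step and state that this is optimal [1, Theorem 2]. Certainty equivalence is known to be delicate under constraints [8], and Section VI shows that the statement fails by an unbounded factor. This leaves open what a positive pathwise bound is worth.

This paper compares it with the same bound imposed in mean square. The comparison is possible because of a special feature of the model in [1]: the noise enters the attacker's cost, but it does not enter the dynamics of the bias. The attacker can therefore ignore an inconvenient noise sample without endangering the constraint.

Our first result is an attack that does so. It passes each innovation to a zero-bias feedback and, when this is safe, diverts a fixed share to the optimal mean-square feedback. The attack loses a factor of at most $\rho+O(\sqrt{\log\rho})$ for large $\rho$, regardless of stability margins, invariant zeros, or noise levels. The quantity $\rho$ interpolates between $\sqrt{2\ln N}$ and $\sqrt{2n}$.

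Our second result is that $\rho$ is asymptotically exact, including its leading constant. The extremal systems use time-varying weights and large $\delta$. They store the attacker's past inputs both in the plant and in the defender's filter, which explains the dimension $2n$. For any prescribed $\delta$, our upper and lower bounds differ asymptotically by at most a factor $\sqrt2$. For identity weights, they differ by a factor $O(\sqrt{\log\rho})$.

The closest results in constrained stochastic control are the performance bounds of [9], [10] and the bounded noise-feedback policies of [11]. Their suboptimality is evaluated instance by instance. We know of no earlier worst-case ratio between pathwise and mean-square constraints in this setting. The nearest static analogue is the logarithmic relaxation bound for intersections of ellipsoids in [12], which involves no causality and grows without limit with the number of constraints.

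Our construction borrows two ideas. Splitting a disturbance between linear closed loops appears in [13]. Admitting a signal only when the predicted response remains feasible is the principle of the reference governor [14]. The contribution here is a symmetric admission rule whose loss can be bounded sharply.

Section II sets up the problem, and Section III recalls the mean-square solution. Section IV gives the attack and its guarantee. Section V proves the lower bounds. Section VI contains examples, and Section VII concludes.

## II. Background

### A. Notation

We write $\|x\|_S^2=x^TSx$. The Frobenius norm and pseudoinverse of $M$ are $\|M\|_F$ and $M^\dagger$. For $d>0$ and $x\ge0$, define

$$\psi(d,x)=d\left(1-e^{-x/d}\right).$$

This function is nondecreasing in each argument, homogeneous of degree one, and 1-Lipschitz in $x$. It lies between $(1-e^{-1})\min\{d,x\}$ and $\min\{d,x\}$. We set

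$$\rho=\rho(n,N)=\sqrt{\psi\big(2n,\,2\ln(N+1)\big)}.$$

### B. System Model

As in [1], the CPS is

$$x_{t+1}=Ax_t+Bu_t+\Gamma e_t+w_t,\qquad y_t=Cx_t+\Psi e_t+v_t, \tag{1}$$

where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and $e_t$ is the attack. The noises are independent, white, zero-mean, and Gaussian, with covariances $\Sigma_w,\Sigma_v\succ0$. The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $[\Gamma^T\ \Psi^T]^T$ is injective.

The system has been running since $t=-\infty$. Its steady-state Kalman filter has prediction error covariance $P$, innovation covariance $\Sigma_\nu=CPC^T+\Sigma_v$, and gain $K=PC^T\Sigma_\nu^{-1}$. The filter and controller are

$$\nu_t=y_t-C\hat x_{t|t-1},\quad \hat x_t=\hat x_{t|t-1}+K\nu_t,\quad u_t=L\hat x_t,\quad \hat x_{t+1|t}=F\hat x_t,$$

where $F=A+BL$ is stable. We abbreviate $\|\cdot\|_{\Sigma_\nu^{-1}}$ to $\|\cdot\|_\nu$. The detector compares $\|\nu_t\|_\nu^2$ with a threshold.

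### C. Attacker Model

The attack runs from time $0$ to time $N$. A superscript $0$ on a signal denotes its value under the same noise with no attack. The *bias* is $\epsilon_t=\nu_t-\nu_t^0$.

At time $t$, the attacker knows the model, its own past inputs, and the unaltered outputs $Cx_k+v_k$ for $k\le t$. It can subtract the effect of its own inputs, so its information $\mathcal I_t$ is generated by $y_k^0$, $k\le t$. An *attack* is a square-integrable sequence adapted to $\mathcal I_t$. Given a target $x^*$ and weights $Q_t\succ0$, its cost is

$$J=\mathbb E\sum_{t=0}^N\|x_t-x^*\|_{Q_t}^2 .$$

We consider two constraints, each imposed for $t=0,\dots,N$:

$$\|\epsilon_t\|_\nu^2\le\delta\quad\text{almost surely}, \tag{2}$$

$$\mathbb E\|\epsilon_t\|_\nu^2\le\delta. \tag{3}$$

The pathwise constraint (2) is the one in [1]. Let $J^*(\delta)$ and $\bar J(\delta)$ be the infimal costs under (2) and (3), respectively. They coincide at $\delta=0$.

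### D. Augmented State Space Notation

Let $q_t=\hat x_{t|t-1}-\hat x^0_{t|t-1}$ and $\eta_t=x_t-x_t^0-q_t$. Then $q_0=\eta_0=0$, and

$$\epsilon_t=C\eta_t+\Psi e_t,\quad q_{t+1}=F(q_t+K\epsilon_t),\quad \eta_{t+1}=A(\eta_t-K\epsilon_t)+\Gamma e_t. \tag{4}$$

Dimension matters for our bounds, so we use a smaller augmented state than [1]:

$$\xi_t=(\hat x_t^0+q_t,\ \eta_t,\ 1)\in\mathbb R^{2n+1}.$$

Put $\omega_0=\xi_0$ and $\omega_t=(K\nu_t^0,0,0)$ for $t\ge1$. Then

$$\xi_{t+1}=\mathcal A\xi_t+\mathcal Be_t+\omega_{t+1},\qquad \epsilon_t=\mathcal C\xi_t+\Psi e_t, \tag{5}$$

where

$$\mathcal A=\begin{bmatrix}F&FKC&0\\0&A-AKC&0\\0&0&1\end{bmatrix},\quad \mathcal B=\begin{bmatrix}FK\Psi\\ \Gamma-AK\Psi\\0\end{bmatrix},\quad \mathcal C=\begin{bmatrix}0&C&0\end{bmatrix}.$$

The vectors $\omega_t$ are Gaussian, and the attacker knows $\xi_t$ and $\omega_t$ at time $t$. For $t\ge1$, $\omega_t$ has mean zero and is independent of $\mathcal I_{t-1}$.

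With $\mathcal H=[\,I\ \ I\ \ {-x^*}]$, we have $x_t-x^*=\mathcal H\xi_t+(x_t^0-\hat x_t^0)$. The last term has mean zero and is independent of $\mathcal I_t$. Hence

$$J=J_c+\mathbb E\sum_{t=0}^N\|\mathcal H\xi_t\|_{Q_t}^2,$$

where $J_c$ does not depend on the attack.

### E. Problem Statement

Define the *pathwise value* and the *mean-square value* of the bound $\delta$ by

$$V(\delta)=J^*(0)-J^*(\delta),\qquad \bar V(\delta)=J^*(0)-\bar J(\delta).$$

Both exclude whatever the attacker can achieve with no bias at all, and $0\le V\le\bar V$. All ratios in this paper concern these cost reductions.

Let $\mathcal R_\delta(n,N)$ be the supremum of $\bar V(\delta)/V(\delta)$ over all systems with $n$ states, all targets, and all weights for which $\bar V(\delta)>0$. Let $\mathcal R(n,N)=\sup_{\delta>0}\mathcal R_\delta(n,N)$. We want to determine $\mathcal R(n,N)$ and to find an explicit attack that guarantees the corresponding share of $\bar V$.

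## III. Attacks Under Mean-Square Constraints

Let $\Omega_t=\mathbb E[\omega_t\omega_t^T]$. Consider the following semidefinite program, in which $Z_t$ represents the second moment of $(\xi_t,e_t)$:

$$\begin{aligned}
\min\quad&\textstyle\sum_{t=0}^N\operatorname{trace}(\mathcal H^TQ_t\mathcal HX_t)\\
\text{s.t.}\quad&Z_t=\begin{bmatrix}X_t&Y_t^T\\Y_t&U_t\end{bmatrix}\succeq0,\qquad X_0=\Omega_0,\\
&X_{t+1}=[\mathcal A\ \ \mathcal B]Z_t[\mathcal A\ \ \mathcal B]^T+\Omega_{t+1},\\
&\operatorname{trace}\big(\Sigma_\nu^{-1}[\mathcal C\ \ \Psi]Z_t[\mathcal C\ \ \Psi]^T\big)\le\delta.
\end{aligned} \tag{6}$$

**Lemma 1** (cf. [6], [7]). *For every $\delta\ge0$, program (6) has an optimal solution. The feedback $e_t=Y_tX_t^\dagger\xi_t$ obtained from it satisfies (3) and has cost $\bar J(\delta)$.*

This fact is standard. The appendix contains its proof, along with the proofs of all later lemmas.

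From now on, fix $\delta>0$. Let $\bar G_t$ be the gains that Lemma 1 gives for $\delta$, and let $G_t^0$ be the gains for the bound $0$. Write $\bar\Phi_{k,t}$ and $\Phi^0_{k,t}$ for the corresponding closed-loop transition matrices from time $t$ to time $k$. Let $\bar\xi_t$ be the state under $\bar G$.

## IV. Attacks Under Pathwise Constraints

Define the seminorm

$$\varphi_t(z)=\delta^{-1/2}\max_{t\le k\le N}\big\|(\mathcal C+\Psi\bar G_k)\bar\Phi_{k,t}z\big\|_\nu .$$

It is the largest normalized bias that the feedback $\bar G$ would produce from state $z$ if no further noise arrived.

**Theorem 1 (Gated Attack).** *For every system, target, weights, and $\delta>0$ as in Section II, and every $\beta>0$, Algorithm 1 satisfies (2), and its cost obeys*

$$J^*(0)-J\ \ge\ \frac{1-\sqrt6\,e^{-\beta^2/4}}{\rho+2+\beta}\,\bar V(\delta). \tag{7}$$

*In particular, $\beta=4$ gives $V(\delta)\le\bar V(\delta)\le1.05(\rho+6)V(\delta)$.*

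> **Algorithm 1: Gated Attack**
>
> Set $R=\rho+2+\beta$ and $z_0^-=0$. For $t=0,\dots,N$:
>
> 1. Set $\alpha_t=1$ if both $\varphi_t(z_t^-+\omega_t)\le R$ and $\varphi_t(z_t^--\omega_t)\le R$. Otherwise set $\alpha_t=0$.
> 2. Set $z_t=z_t^-+\alpha_t\omega_t$.
> 3. Apply $e_t=G_t^0\xi_t+R^{-1}(\bar G_t-G_t^0)z_t$.
> 4. Set $z_{t+1}^-=(\mathcal A+\mathcal B\bar G_t)z_t$.

Once the gains have been computed offline, the algorithm uses only matrix–vector products and comparisons. Step 1 tests both the innovation that occurred and its negative. The second test is unnecessary for feasibility. Its purpose is to keep the admitted innovations uncorrelated, so that their contributions to the cost add up.

The proof of Theorem 1 uses three lemmas. Call $\alpha_0,\dots,\alpha_N$ *symmetric weights* if each $\alpha_t\in[0,1]$ is a function of $\omega_0,\dots,\omega_t$ and, for $t\ge1$, is even in $\omega_t$. Step 1 produces such weights. For any symmetric weights, define $z_t$ and $z_t^-$ by Steps 2 and 4. For $\theta\in(0,1]$, consider the attack

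$$e_t=G_t^0\xi_t+\theta(\bar G_t-G_t^0)z_t. \tag{8}$$

The saving from answering $\omega_t$ with $\bar G$ instead of $G^0$ is

$$b_t=\sum_{k=t}^N\Big(\|\mathcal H\Phi^0_{k,t}\omega_t\|_{Q_k}^2-\|\mathcal H\bar\Phi_{k,t}\omega_t\|_{Q_k}^2\Big).$$

**Lemma 2.** *For symmetric weights, the attack (8) satisfies*

$$\epsilon_t=\theta(\mathcal C+\Psi\bar G_t)z_t\ \text{ a.s.},\qquad J^*(0)-J\ge\theta\sum_{t=0}^N\mathbb E[\alpha_tb_t].$$

*Moreover, $\sum_t\mathbb Eb_t=\bar V(\delta)$, $b_t\ge0$ almost surely, and $\mathbb Eb_t^2\le3(\mathbb Eb_t)^2$.*

The gated state is not Gaussian. The next lemma, a form of the classical contraction principle, compares it with a Gaussian state.

**Lemma 3.** *For symmetric weights and every even convex function $f\ge0$,*

$$\mathbb Ef(z_t^-\pm\omega_t)\le\mathbb Ef(\bar\xi_t).$$

The last lemma is the source of the formula for $\rho$. Its proof adapts the converse to the Gaussian rate–distortion theorem [15]. Reference [16] makes a related use of entropy to bound selected maxima.

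**Lemma 4.** *Let $g\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $M_1,\dots,M_m$ satisfy $\|M_k\|_F\le1$. Then*

$$\mathbb E\max_k\|M_kg\|\le1+\sqrt{\psi(d,2\ln m)}.$$

*Proof (Theorem 1).* We begin with feasibility. The definition of $\varphi_t$ gives $\varphi_{t+1}(z_{t+1}^-)\le\varphi_t(z_t)$. By induction and Step 1, $\varphi_t(z_t)\le R$ for every $t$. Lemma 2 with $\theta=1/R$ then gives (2).

Next we bound the probability that an innovation is rejected. The state $\bar\xi_t$ is Gaussian and its last coordinate is constant. It is therefore distributed as an affine function of $g\sim\mathcal N(0,I_{2n})$, and we can write

$$(\delta\Sigma_\nu)^{-1/2}(\mathcal C+\Psi\bar G_k)\bar\Phi_{k,t}\bar\xi_t=\mu_k+M_kg,\qquad t\le k\le N.$$

The left side is the conditional mean, given $\mathcal I_t$, of the normalized bias at time $k$ under $\bar G$. By (3) and Jensen's inequality, $\|\mu_k\|^2+\|M_k\|_F^2\le1$. Thus $\varphi_t(\bar\xi_t)=\max_k\|\mu_k+M_kg\|$ is a 1-Lipschitz function of $g$. By Lemma 4, its mean is at most $\rho+2$.

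Every 1-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\mathbb Ee^{\beta(\phi-\mathbb E\phi)}\le e^{\beta^2/2}$ [17, Theorem 5.5]. Markov's inequality and Lemma 3 with $f=e^{\beta\varphi_t}$ give, for either sign,

$$\mathbb P\big(\varphi_t(z_t^-\pm\omega_t)>R\big)\le e^{-\beta R+\beta(\rho+2)+\beta^2/2}=e^{-\beta^2/2}.$$

Hence $\mathbb P(\alpha_t=0)\le2e^{-\beta^2/2}$. By the Cauchy–Schwarz inequality and Lemma 2,

$$\mathbb E[(1-\alpha_t)b_t]\le\sqrt6\,e^{-\beta^2/4}\,\mathbb Eb_t.$$

Summing over $t$ and applying the cost bound of Lemma 2 proves (7). ∎

The argument has two further consequences. First, using $\theta=1$ with the same gate gives

$$V(R^2\delta)\ge\big(1-\sqrt6\,e^{-\beta^2/4}\big)\bar V(\delta).$$

A pathwise bound that is $(\rho+6)^2$ times larger therefore recovers 95% of the mean-square value.

Second, the guarantee extends to comparisons with attackers who are limited only by the detector statistic. If $\mathbb E\|\nu_t\|_\nu^2\le\tau$ for all $t$, then $\mathbb E\|\epsilon_t\|_\nu^2\le(\sqrt\tau+\sqrt p)^2$. Put $c=\max\{1,(\sqrt\tau+\sqrt p)/\sqrt\delta\}$. The convex combination of such an attack, with weight $1/c$, and the optimal zero-bias attack satisfies (3). Since $J$ is convex, the original attack reduces the cost below $J^*(0)$ by at most $c\bar V(\delta)$.

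## V. Worst-Case Systems

### A. The Asymptotic Ratio

**Theorem 2 (Price of the Pathwise Constraint).** *As $\min\{n,N\}\to\infty$,*

$$\mathcal R(n,N)=(1+o(1))\sqrt{2n\left(1-(N+1)^{-1/n}\right)}.$$

*For every prescribed $\delta>0$, in the same limit,*

$$(1-o(1))\,\rho(n/2,N)\le\mathcal R_\delta(n,N)\le(1+o(1))\,\rho(n,N).$$

No relation between $n$ and $N$ is assumed. We always have $\rho(n/2,N)\ge\rho(n,N)/\sqrt2$. When $\ln N=o(n)$, the bounds for prescribed $\delta$ also match, and both are asymptotic to $\sqrt{2\ln N}$.

In the extremal systems, the attacker first earns a reward by choosing a vector that is correlated with a Gaussian vector. The closed loop remembers this choice. The cost then forces the attacker to show the detector one projection of the chosen vector at each later step. Constraint (3) limits the variance of each projection, whereas (2) limits all the projections at once.

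The first lemma below supplies the projections by a standard random covering argument. The second supplies the system.

**Lemma 5.** *Let $d\ge3$ and $k>6d^3$. There are $k$ unit vectors $a_i\in\mathbb R^d$ such that $\max_i|a_i^Tu|\ge h\|u\|$ for all $u$, where*

$$h\sqrt d=\sqrt{\psi\big(d,\,2\ln(k/(6d^3))\big)}-d^{-1/2}.$$

**Lemma 6.** *Let $m\ge3$, $n\ge m+6$, $d\in\{m,2m\}$, and $N>d$. Suppose that unit vectors $a_{d+1},\dots,a_N\in\mathbb R^d$ satisfy $\max_t|a_t^Tu|\ge h\|u\|$ for all $u$, with $h>0$.*

1. *If $d=2m$, then $\mathcal R(n,N)\ge h\sqrt d$.*
2. *If $d=m$, then $\mathcal R_\delta(n,N)\ge h\sqrt d$ for every $\delta>0$.*

*Proof (Theorem 2).* In the stated limit, $\rho\to\infty$. Theorem 1 with $\beta=2\sqrt{\ln\rho}$ gives

$$\mathcal R_\delta(n,N)\le\mathcal R(n,N)\le\rho+O(\sqrt{\ln\rho}).$$

For the lower bounds, take $m=\min\{n-6,\lceil\ln^2N\rceil\}$ and $d=jm$, where $j\in\{1,2\}$. Put

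$$x=2\ln(N+1),\qquad x'=2\ln\frac{N-d}{6d^3}=(1-o(1))x.$$

If $m=n-6$, monotonicity and homogeneity give $\psi(d,x')\ge(1-o(1))\psi(jn,x)$. Otherwise $x'/d\to0$, so $\psi(d,x')=(1-o(1))x$ and the same inequality holds.

Lemma 5 with $k=N-d$ now gives vectors with $h\sqrt d\ge(1-o(1))\sqrt{\psi(jn,x)}$. Lemma 6 yields the lower bound on $\mathcal R$ when $j=2$, and the lower bound on $\mathcal R_\delta$ when $j=1$. ∎

### B. Constant Weights

Lemma 6 uses weights $Q_t$ that vary in time, as [1] permits. Most of the gap remains without this freedom.

**Theorem 3 (Lower Bound with Identity Weights).** *For every $\delta>0$, $m\ge1$, and $N\ge3^m\sqrt{2m}$, there is a system with $2m$ states, $Q_t=I$, and $x^*=0$ such that*

$$\frac{\bar V(\delta)}{V(\delta)}\ge\frac1{16}\sqrt{\frac m{1+\ln m}}.$$

We may take $m$ proportional to $\min\{n,\ln N\}$ and add decoupled states. The worst ratio for identity weights is therefore at least of order $\rho/\sqrt{\ln\rho}$ for large $\rho$.

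*Proof.* Identify $\mathbb R^{2m}$ with $\mathbb C^m$. Let $T=3^m$, $\vartheta_j=2\pi3^{-j}$, $U=\operatorname{diag}(e^{i\vartheta_1},\dots,e^{i\vartheta_m})$, and $c(x)=m^{-1/2}\operatorname{Re}\sum_jx_j$. For small $\sigma>0$, set

$$A=\sqrt{1-\sigma}\,U,\quad B=\Gamma=I,\quad L=0,\quad \Sigma_w=\sigma I,$$

$$y_t=(c(x_t),\,Te_t)+v_t,\quad \Sigma_v=\delta^{-1}I.$$

The system is observable because the numbers $e^{\pm i\vartheta_j}$ are distinct. Its nominal state has distribution $\mathcal N(0,I_{2m})$. The only zero-bias attack is $e=0$.

Let $\sigma\to0$ with everything else fixed. To estimate the $j$th coordinate of $x_0$, multiply the first sensor reading at time $-s$ by $2\sqrt m\,e^{i\vartheta_js}$ and average over $s=1,\dots,kT$. The limiting mean-square error is $O(1/k)$. Since $k$ is arbitrary, $P\to0$, and hence $K\to0$ and $\delta\Sigma_\nu\to I$. By (4), the linear maps from $e$ to $\eta_t$ and to $x_t-x_t^0$ both converge to the map defined by

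$$\Delta_{t+1}=U\Delta_t+e_t,\qquad \Delta_0=0.$$

For the mean-square value, use $e_t=-U^{t+1}\hat x_0^0/(2N)$. Then $\Delta_t=-\frac t{2N}U^t\hat x_0^0$, and

$$\delta^{-1}\mathbb E\|\epsilon_t\|_\nu^2\to\frac{t^2+2mT^2}{4N^2}\le\frac12.$$

This attack satisfies (3) for small $\sigma$, so

$$\liminf_{\sigma\to0}\bar V\ge2m\sum_{t=0}^N\Big(\frac tN-\frac{t^2}{4N^2}\Big)\ge\frac34\,m(N+1). \tag{9}$$

Now take any attack that satisfies (2). It has $\|e_t\|\le1/T$ and $|c(\Delta_t)|\le1+o(1)$, uniformly over attacks and sample paths. Each time $t$ lies in a block of $T$ consecutive times within $[0,N]$. For $s$ in this block, $\|\Delta_s-U^{s-t}\Delta_t\|\le1$. The powers of $U$ have period $T$, so

$$|c(U^s\Delta_t)|\le2+o(1)\quad\text{for every integer }s.$$

Consider the classical Riesz product

$$\pi(s)=\prod_{j=1}^m\big(1+\cos(\vartheta_js+\arg\Delta_{t,j})\big)\ge0.$$

The sums of the $\vartheta_j$ with coefficients in $\{-1,0,1\}$ are distinct modulo $2\pi$. Over one period, $\pi(s)$ therefore has mean $1$, and $\pi(s)c(U^s\Delta_t)$ has mean $\sum_j|\Delta_{t,j}|/(2\sqrt m)$. It follows that $\sum_j|\Delta_{t,j}|\le4\sqrt m+o(1)$.

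The cost reduction at time $t$ is at most $2\mathbb E|\langle x_t^0,x_t-x_t^0\rangle|$. The variables $|x^0_{t,j}|^2$ are independent exponentials with mean 2, so their maximum has mean at most $2(1+\ln m)$. Thus

$$\limsup_{\sigma\to0}V\le8(N+1)\sqrt{2m(1+\ln m)}.$$

Comparing with (9) proves the theorem, since $3/(32\sqrt2)>1/16$. ∎

## VI. Examples

First consider a system of the size of the helicopter in [1], with $n=10$ and $N=75$. Here $\rho<2.66$, so Theorem 1 gives $\bar V\le9.1\,V$, whichever sensors and actuators are compromised. For the same dimension and any horizon, $\bar V\le11\,V$.

Second, consider the replanning attack [1, Algorithm 1]. At each time, it minimizes the conditional expected cost over feasible sequences that depend only on current information. It then applies the first element of the minimizer.

**Proposition 1.** *For every $N\ge2$, there is a four-state system with constant weights and $\delta=1/5$ for which $V(\delta)\ge2N/\pi$, while the replanning attack has $J^*(0)-J\le7$.*

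*Proof.* Take $B=I$, $L=0$, $\Sigma_w=2I$, and

$$\begin{aligned}x^1_{t+1}&=w_t^1,& x^2_{t+1}&=x_t^1+e_t^1+w_t^2,\\ x^3_{t+1}&=e_t^2+w_t^3,& x^4_{t+1}&=x_t^3+w_t^4.\end{aligned}$$

Three sensors read $x^1,x^2,x^4$, with $\Sigma_v=\operatorname{diag}(2,2,1)$ and $\Psi=0$. Then $P=\operatorname{diag}(2,3,2,4)$ and $\Sigma_\nu=\operatorname{diag}(4,5,5)$. Equation (4) gives $\epsilon_t=(0,e^1_{t-1},e^2_{t-2})$. With $e_{-1}=0$, constraint (2) becomes

$$(e_t^1)^2+(e_{t-1}^2)^2\le1,\qquad 0\le t\le N-1. \tag{10}$$

Let $x^*=(0,0,2,2)$ and $Q_t=\operatorname{diag}(1,1,1/N,1/N)$. The variables $g_t=\mathbb E[x_t^1\mid\mathcal I_t]=y_t^1/2$ are independent standard Gaussians. Up to a constant, the cost is

$$\mathbb E\Big[\sum_{t=0}^{N-1}(g_t+e_t^1)^2+\frac2N\sum_{t=0}^{N-2}(e_t^2-2)^2+\frac1N(e^2_{N-1}-2)^2\Big].$$

The optimal zero-bias attack sets $e^2_{N-1}=2$ and sets every other variable in this expression to zero.

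A plan made at time $t$ cannot depend on $g_k$ for $k>t$. Its best choice is $e_k^1=0$ for $t<k<N$ and $e_k^2=1$ for $t\le k\le N-2$. Indeed, these values are jointly feasible, and each uniquely minimizes its own term over the range allowed by (10).

Replanning therefore applies $e_t^2=1$ at every $t\le N-2$. By (10), this forces $e_t^1=0$ for $1\le t<N$. The cost reduction is at most $1$ from $e_0^1$, plus $6(N-1)/N$ from the second channel.

Alternatively, keep the second channel as in the zero-bias attack and use $e_t^1=-\sqrt{2/\pi}\,\operatorname{sign}(g_t)$. This satisfies (10) and saves $2/\pi$ at each of $N$ steps. ∎

On these systems, Theorem 1 guarantees that the gated attack with $\beta=4$ saves more than $N/15$. Replanning fails because it commits the next step's bias allowance before seeing the noise that would make the allowance useful.

Proposition 1 contradicts [1, Theorem 2] for $N\ge11$. The proof there exchanges a minimization with an expectation over the next state. The plans being minimized over cannot depend on that state, so the exchange gives only an inequality. This step is not used in the zero-bias result of [1].

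## VII. Conclusion

We compared pathwise and mean-square bounds on the bias of an attack with a control objective. Over all systems, weights, and bias bounds, the worst ratio of their values is asymptotic to $\sqrt{2n(1-(N+1)^{-1/n})}$. A gated combination of two linear feedbacks guarantees this ratio. A defender can therefore bracket the value of the pathwise problem with two semidefinite programs, within a factor that depends only on the state dimension.

Two questions remain open. For identity weights, our bounds differ by a factor of order $\sqrt{\log\rho}$. Also, Theorem 2 limits what can be guaranteed relative to $\bar V$, but it does not exclude an efficient attack that comes closer to $V$ itself.

## Appendix

### A. Proof of Lemma 1

The second moments of any attack satisfying (3) are feasible in (6), with objective $J-J_c$. Conversely, take a feasible point of (6) and put $G_t=Y_tX_t^\dagger$. The Schur complement gives

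$$Z_t\succeq\begin{bmatrix}I\\G_t\end{bmatrix}X_t\begin{bmatrix}I\\G_t\end{bmatrix}^T.$$

By induction, the second moment of $(\xi_t,e_t)$ under $e_t=G_t\xi_t$ is at most $Z_t$ in the semidefinite order. This feedback therefore satisfies (3), and its value of $J-J_c$ is at most the objective of (6).

It remains to show that the infimum is attained. By the above, it suffices to consider causal attacks that are linear in $\omega_0,\dots,\omega_N$. Their trajectories $(\mathcal H\xi_t,\epsilon_t)_{t\le N}$ form a finite-dimensional affine subspace of $L^2$. Those that satisfy (3) and cost no more than the zero attack form a nonempty compact set, on which $J$ is continuous. ∎

### B. Proof of Lemma 2

For $t\ge1$, symmetry gives

$$\mathbb E[\omega_t\mid\mathcal I_{t-1}]=\mathbb E[\alpha_t\omega_t\mid\mathcal I_{t-1}]=0. \tag{11}$$

Under (8), the process $\xi_t-\theta z_t$ follows the closed loop of $G^0$ with inputs $(1-\theta\alpha_t)\omega_t$. Hence

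$$\xi_k=\sum_{t\le k}\big[(1-\theta\alpha_t)\Phi^0_{k,t}\omega_t+\theta\alpha_t\bar\Phi_{k,t}\omega_t\big]. \tag{12}$$

By (11), the summands are orthogonal in $L^2$, even after multiplication by a fixed matrix.

The feedback $G^0$ has zero bias. By orthogonality, each term $(\mathcal C+\Psi G_k^0)\Phi^0_{k,t}\omega_t$ of that bias vanishes almost surely. Thus $\xi_t-\theta z_t$ contributes no bias, which proves the formula for $\epsilon_t$.

Orthogonality and convexity of the squared norm, applied to (12), give

$$J-J_c\le\sum_{t\le k\le N}\mathbb E\Big[(1-\theta\alpha_t)\|\mathcal H\Phi^0_{k,t}\omega_t\|_{Q_k}^2+\theta\alpha_t\|\mathcal H\bar\Phi_{k,t}\omega_t\|_{Q_k}^2\Big].$$

Equality holds if $\theta\alpha_t\equiv0$ or $\theta\alpha_t\equiv1$, and these cases have costs $J^*(0)$ and $\bar J(\delta)$. This proves both the cost bound and the identity $\sum_t\mathbb Eb_t=\bar V$.

Now take $\theta=1$ and $\alpha_t=\mathbf 1\{b_t\ge0\}$. These weights are symmetric because $b_t$ is a quadratic form in $\omega_t$. By orthogonality,

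$$\mathbb E\|\epsilon_k\|_\nu^2=\sum_{t\le k}\mathbb E\big[\alpha_t^2\|(\mathcal C+\Psi\bar G_k)\bar\Phi_{k,t}\omega_t\|_\nu^2\big]\le\delta.$$

This attack satisfies (3), so $\sum_t\mathbb E\max\{b_t,0\}\le\bar V=\sum_t\mathbb Eb_t$. Therefore $b_t\ge0$ almost surely.

Finally, $b_t$ is a nonnegative polynomial of degree at most two in a standard Gaussian vector. It is thus a sum of squares $\sum_i\zeta_i^2$ of affine functions of that vector. Each $\zeta_i$ is Gaussian, so $\mathbb E\zeta_i^4\le3(\mathbb E\zeta_i^2)^2$. The triangle inequality in $L^2$ gives $(\mathbb Eb_t^2)^{1/2}\le\sqrt3\,\mathbb Eb_t$. ∎

### C. Proof of Lemma 3

We show by induction that, for every even convex $f$ with values in $[0,\infty]$,

$$\mathbb Ef(z_t)\le\mathbb Ef(z_t^-+\omega_t)=\mathbb Ef(z_t^--\omega_t)\le\mathbb Ef(\bar\xi_t). \tag{13}$$

At $t=0$, this follows from $z_0^-=0$, $\bar\xi_0=\omega_0$, and $f(\alpha_0\omega_0)\le f(\omega_0)$.

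Let $t\ge1$. The equality holds because $\omega_t$ is symmetric and independent of the past. The function $a\mapsto f(z+a\omega)+f(z-a\omega)$ is nondecreasing for $a\ge0$. Since $\alpha_t$ is even in $\omega_t$,

$$2\,\mathbb Ef(z_t)=\mathbb E\big[f(z_t^-+\alpha_t\omega_t)+f(z_t^--\alpha_t\omega_t)\big]\le2\,\mathbb Ef(z_t^-+\omega_t).$$

For the last inequality in (13), apply the induction hypothesis to the even convex function

$$\tilde f(z)=\mathbb Ef\big((\mathcal A+\mathcal B\bar G_{t-1})z+\omega_t\big).$$

This gives $\mathbb Ef(z_t^-+\omega_t)=\mathbb E\tilde f(z_{t-1})\le\mathbb E\tilde f(\bar\xi_{t-1})=\mathbb Ef(\bar\xi_t)$. ∎

### D. Proof of Lemma 4

Let $\kappa$ be the first index that attains the maximum. For each index $k$ of positive probability, put $S_k=\mathbb E[gg^T\mid\kappa=k]\succ0$. Let $\Lambda=\mathbb E\lambda_{\max}(S_\kappa)$. Since $\mathbb ES_\kappa=I_d$, we have $1\le\Lambda<d$. Also,

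$$\mathbb E\max_k\|M_kg\|^2=\mathbb E\operatorname{trace}(M_\kappa^TM_\kappa S_\kappa)\le\Lambda.$$

Put $x=2\ln m$. Conditioning on $\kappa$ lowers the differential entropy of $g$ by at most $\ln m$. The centered Gaussian distribution maximizes entropy for a given second moment, so $\mathbb E\ln\det S_\kappa\ge-x$.

Apply the arithmetic–geometric mean inequality to the $d-1$ smallest eigenvalues of $S_\kappa$, and then Jensen's inequality. The result is

$$-x\le\ln\Lambda+(d-1)\ln\frac{d-\Lambda}{d-1}.$$

Rearranging,

$$\Lambda-1\le\psi(d-1,\,x+\ln\Lambda)\le\psi(d,x)+\ln\Lambda.$$

Since $\ln\Lambda\le2(\sqrt\Lambda-1)$, we obtain $(\sqrt\Lambda-1)^2\le\psi(d,x)$. The lemma follows from $\mathbb E\max_k\|M_kg\|\le\sqrt\Lambda$. ∎

### E. Proof of Lemma 5

Define $h_0\in(0,1)$ by $k(1-h_0^2)^{d/2}=6d^3$, so that $h=h_0-1/d$. Choose the $a_i$ independently and uniformly on the unit sphere. For a unit vector $u$, the density of $a_i^Tu$ on $[-1,1]$ is $c_d(1-s^2)^{(d-3)/2}$, with $c_d\ge1/2$. Hence

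$$\mathbb P(a_i^Tu\ge h_0)\ge\frac12\int_{h_0}^1s(1-s^2)^{(d-3)/2}\,ds\ge\frac{(1-h_0^2)^{d/2}}{2d}=\frac{3d^2}k.$$

The sphere has a $1/d$-net with at most $(3d)^d$ points. The probability that some net point has inner product less than $h_0$ with every $a_i$ is at most $(3d)^de^{-3d^2}<1$. Any outcome outside this event has the required property. ∎

### F. Proof of Lemma 6

We construct a system with $m+6$ states. Additional stable, measured, unattacked states can be appended without changing $V$ or $\bar V$. Cases 1 and 2 below refer to the two parts of the lemma.

*The system.* The attack has three components. The state consists of a storage vector $x^S\in\mathbb R^m$ and six scalars $r^1,\dots,r^6$. Take $B=I$, with zero feedback outside the storage block. Omitting the process noise, the dynamics are

$$\begin{aligned}
x^S_{t+1}&=\operatorname{diag}(\lambda_j)\,x_t^S+u_t^S+\mathbf 1e_t^1,\\
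r^i_{t+1}&=e_t^i\quad(i=1,2,3),\\
r^4_{t+1}&=r_t^2,\qquad r^5_{t+1}=0,\qquad r^6_{t+1}=r_t^5,
\end{aligned}$$

where $\mathbf 1$ is the all-ones vector. Every state has its own sensor, and one extra sensor reads $e_t^3$.

All noise covariances are diagonal. The extra sensor has variance $1/\delta$. The states $r^5,r^6$ have process and sensor variances 2. The other states have process variance $\sigma^2$, where $\sigma$ will tend to zero. The remaining choices are as follows.

- In Case 1, the other sensors have variance $\sigma^2$, and $\delta=\sigma^{-4}$. The Kalman gain $k_j\in(0,1)$ of storage coordinate $j$ depends only on $\lambda_j$. Put $\ell_j=\lambda_j(1-k_j)$, and choose $\lambda_1=1/2$ and $\lambda_{j+1}=\ell_j$. The storage feedback is $-2\operatorname{diag}(\lambda_j)$, so the closed-loop poles are $f_j=-\lambda_j$.
- In Case 2, $\delta$ is prescribed, the other sensors have variance $\sigma^{-2}$, $L=0$, and $\lambda_j=2^{-j}$.

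Both systems satisfy the assumptions of Section II. In both, the linear map from $e$ to $x-x^0$ is independent of $\sigma$. The nominal values of $x^S,r^1,\dots,r^4$ have second moments $O(\sigma^2)$. The Kalman gains are bounded uniformly in $\sigma$, so (4) and $\Sigma_\nu\succeq\Sigma_v$ give

$$(e_t^3)^2\le\delta^{-1}\|\epsilon_t\|_\nu^2\le(e_t^3)^2+O(\sigma^2)\|e\|^2, \tag{14}$$

where $e$ denotes the whole attack sequence.

Because every state is measured, zero bias forces $\eta_t=0$ for all $t\le N$. By (4), it then forces $e_t=0$ for $t<N$. Thus $J^*(0)$ is the cost of not attacking.

*Reading the storage.* Write $\mathbf e=(e_0^1,\dots,e_{d-1}^1)$ and $\Delta_t=x_t^S-x_t^{S,0}$. Suppose that $e_t^1=0$ for $d\le t<N$. We claim that $(\Delta_{t-1},\Delta_t)$ determines $\mathbf e$ linearly whenever $d<t\le N$.

Let $\chi(z)=\sum_{i<d}e_i^1z^i$. In Case 2, $\Delta_{t,j}=\lambda_j^{t-1}\chi(1/\lambda_j)$. This gives $d$ values of a polynomial of degree less than $d$, which proves the claim.

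In Case 1, equation (4) shows that the transfer function from $e^1$ to the $j$th coordinate of $\Delta$ is

$$\frac{z-f_j(1-k_j)}{(z-\ell_j)(z-f_j)}.$$

Neither pole cancels. For $t\ge d$, $\Delta_{t,j}$ is therefore a combination of $\ell_j^{t-1}\chi(1/\ell_j)$ and $f_j^{t-1}\chi(1/f_j)$ with fixed nonzero coefficients. Two consecutive values determine both $\chi(1/\ell_j)$ and $\chi(1/f_j)$. The $2m=d$ poles are distinct and nonzero, so the claim follows again.

We can now choose vectors $c_t,c_t'$, independent of $\sigma$, such that these attacks satisfy

$$c_t^T\Delta_{t-1}+c_t'^{\,T}\Delta_t=a_t^T\mathbf e,\qquad d<t\le N.$$

*The cost.* For a trajectory $x$, let $\Pi x$ list the following quantities for $d<t\le N$:

$$r_t^1,\qquad r^2_{t-1}-c_t^Tx^S_{t-1},\qquad r_t^3-r_t^4-c_t'^{\,T}x_t^S.$$

Write $\Pi x=\Pi x^0+De$, where $D$ is independent of $\sigma$. The condition $De=0$ is equivalent to

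$$e^1_{t-1}=0,\qquad e^2_{t-2}=c_t^T\Delta_{t-1},\qquad e^3_{t-1}=a_t^T\mathbf e\qquad(d<t\le N). \tag{15}$$

A linear functional that vanishes on the null space of $D$ is bounded by a multiple of $\|De\|$. Hence there is a constant $c_0$, independent of $\sigma$, such that

$$|a_t^T\mathbf e-e^3_{t-1}|\le c_0\|De\|\quad\text{for all }e\text{ and all }d<t\le N. \tag{16}$$

For $\gamma,\Theta>0$, define

$$J=\mathbb E\Big[\gamma^{-1}\sum_{t=1}^d(r_t^6-\gamma r_t^1)^2+\Theta\|\Pi x\|^2+\sigma\sum_{t=0}^N\|x_t\|^2\Big]. \tag{17}$$

Each square involves the state at a single time. Thus (17) has the required form, with $x^*=0$ and $Q_t\succ0$.

Let $g_t=\mathbb E[r^6_{t+1}\mid\mathcal I_t]$. This is half the reading of the sensor for $r_t^5$, so $g=(g_0,\dots,g_{d-1})$ is standard Gaussian. Any attack reduces the first term of (17) by exactly $\mathbb E[2g^T\mathbf e-\gamma\|\mathbf e\|^2]$.

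*The mean-square value.* Fix $\theta\in(0,1)$. Set $\mathbf e=\theta g$, define further components by (15), and set the rest to zero. This attack is causal, since (15) prescribes no input before time $d-1$. It has $\mathbb E(e_t^3)^2\le\theta^2$, so by (14) it satisfies (3) for small $\sigma$. It leaves the second term of (17) unchanged and changes the third by $O(\sigma)$. Therefore

$$\liminf_{\sigma\to0}\bar V\ge(2\theta-\gamma)d. \tag{18}$$

*The pathwise value.* Under (2), inequality (14) gives $|e_t^3|\le1$. By (16) and the hypothesis on the $a_t$,

$$h\|\mathbf e\|\le1+c_0\|De\|.$$

We also have $\|\Pi x\|^2\ge\frac12\|De\|^2-\|\Pi x^0\|^2$ and $\mathbb E\|\Pi x^0\|^2=O(\sigma^2)$. The third term of (17) can decrease by at most its nominal value, which is $O(\sigma)$. Uniformly over feasible attacks, the cost reduction is thus at most

$$\mathbb E\Big[\frac{2\|g\|}h\big(1+c_0\|De\|\big)-\frac\Theta2\|De\|^2\Big]+O(\sigma).$$

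Maximizing the integrand over $\|De\|$ gives

$$\limsup_{\sigma\to0}V\le\frac{2\sqrt d}h+\frac{2c_0^2d}{h^2\Theta}. \tag{19}$$

Divide (18) by (19), and let $\theta\to1$, $\gamma\to0$, and $\Theta\to\infty$. The ratio tends to $h\sqrt d$. ∎
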